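# Universal dynamics for the rescaled Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field rescaled Consensus-Based Optimization in dimension one, with arbitrary fixed parameters $\lambda,\sigma,\delta>0$ and $\kappa\in(0,1)$. Given a continuous self-map $F$ of $[0,1]^n$ and $\varepsilon>0$, we construct a smooth objective whose consensus point traces $\varepsilon$-pseudo-orbits of $F$ for all time. The objective depends on $F$, $\varepsilon$ and the parameters. It is quadratic at infinity and has finitely many global minimizers, all non-degenerate. The same objective and the same open set of initial laws work for every large inverse temperature. In particular, the limit $t\to\infty$ need not exist, however small $\kappa$ is, and the consensus point can move chaotically far away from every minimizer.

## 1. Introduction

Consensus-Based Optimization (CBO) minimizes a function $f$ by letting a population of diffusing particles drift towards a weighted average of their positions [16, 3]. In the mean-field description this average, the *consensus point*, is
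$$\mathfrak m_\alpha(\rho)=\frac{\int x\,e^{-\alpha f(x)}\rho(dx)}{\int e^{-\alpha f(x)}\rho(dx)},$$
where $\alpha>0$ is the inverse temperature. The *rescaled* CBO [10, 11] multiplies the consensus point by $\kappa\in(0,1)$ and keeps the noise above a level $\delta>0$. In dimension one it reads
$$d\overline X_t=-\lambda\big(\overline X_t-\kappa\,\mathfrak m_\alpha(\rho_t)\big)dt+\sigma\big(\delta+|\overline X_t-\kappa\,\mathfrak m_\alpha(\rho_t)|\big)dB_t,\qquad \rho_t=\operatorname{Law}(\overline X_t). \tag{1.1}$$
We ask which long-time behaviors (1.1) can have when the parameters are fixed and $\alpha$ is large.

### 1.1. The long-time problem in the literature

The classical results for CBO concern well-prepared initial data [3] or a finite time horizon [8]. Longer horizons have been reached by keeping the noise alive [2, 7, 11]. For purely additive noise and a unique minimizer, Fornasier, Huang, Klemenc and Malaspina [7] prove convergence to a Gaussian law for large $\alpha$.

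For the rescaled CBO, Huang, Kouhkouh and Sun prove exponential convergence to a unique invariant measure when $\kappa$ is small [11, Theorem 3.3]. Writing $\mathcal M$ for the set of global minimizers, they then state
$$\lim_{\alpha\to\infty}\lim_{t\to\infty}\operatorname{dist}\big(\mathfrak m_\alpha(\rho_t),\mathcal M\big)=0, \tag{1.2}$$
both for a single minimizer and for several [11, Corollaries 4.4 and 4.10].

Two elementary observations are in order. First, the condition on $\kappa$ in [11, Remark 3.6] implies $\kappa<L_{\mathfrak m}^{-2}$, where $L_{\mathfrak m}$ is a local $\mathbb W_2$-Lipschitz constant of $\mathfrak m_\alpha$. Take $x\notin\mathcal M$, $x_*\in\mathcal M$ and $\theta=e^{-\alpha(f(x)-f(x_*))}$. Comparing the Dirac mass at $x$ with the measure obtained by moving mass $\theta$ to $x_*$ gives $L_{\mathfrak m}\ge\frac12\theta^{-1/2}$. So no fixed $\kappa$ meets the condition for all $\alpha$. Second, (1.2) fails for an even double well and an even initial law, since then $\mathfrak m_\alpha(\rho_t)\equiv0$.

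Neither observation prevents the dynamics from settling. One could still hope that the inner limit exists for small $\kappa$ and large $\alpha$, and that (1.2) holds for most initial laws. We show that both hopes fail.

Periodic solutions are known for other McKean–Vlasov equations [18, 13], and so are spectral criteria for stability and instability [4, 20]. The realization of prescribed dynamics in parabolic equations has been developed by Poláčik [17], among others. In the present problem the coefficients are fixed and only $f$ may be chosen. It enters through one positive weight, which moreover concentrates on $\mathcal M$ as $\alpha\to\infty$. We know of no earlier example of persistent motion for (1.1).

### 1.2. Motivation: the tails as a memory

Two features of (1.1) drive the construction. Since $\kappa<1$, weight placed on the bulk of the population pulls it towards the origin, with a strength that we can prescribe as a function of position. Since the noise grows linearly, the law has power tails, along which disturbances travel outwards at constant speed in the variable $\log|x|$. Weight placed in the tails therefore reads the *past* motion of the bulk.

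Together these effects turn (1.1) into a scalar delay equation
$$Y(\tau)=h\big((k*Y)(\tau)\big),\qquad (k*Y)(\tau)=\int_0^\infty k(s)\,Y(\tau-s)\,ds, \tag{1.3}$$
with considerable freedom in $h$ and $k$. This is the equation of one neuron with memory. Such a neuron can emulate a network by assigning time slots to its nodes; we take this idea from [5, 19]. We prove a version that generates its own clock and tolerates errors for all time.

### 1.3. Highlights

Fix any $\lambda,\sigma,\delta>0$ and $\kappa\in(0,1)$. All objectives below are smooth, equal $x^2$ outside a compact set, and have finitely many global minimizers, all non-degenerate.

- **Universality** (Theorem 5.1). For every continuous $F:[0,1]^n\to[0,1]^n$ and $\varepsilon>0$, there is an objective such that suitably sampled and normalized values of $\mathfrak m_\alpha(\rho_t)$ approximate a sequence with $|x^{j+1}-F(x^j)|_\infty\le\varepsilon$ for all $j$. This holds for all large $\alpha$, on an open set of initial laws independent of $\alpha$.
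- **No inner limit** (Theorem 5.1). On that open set the consensus point oscillates forever. Its amplitude and its distance from $\mathcal M$ can be made arbitrarily large. The parameters may satisfy all the $\alpha$-independent conditions of [11, Remark 3.6].
- **Chaos** (Corollary 5.3). For a single objective, the normalized consensus point follows any prescribed sequence in $[0,1]$ to within $\varepsilon$, if the initial law is suitably chosen in a one-parameter family.
- **Single minimizer** (Corollary 5.4). On any bounded range of large $\alpha$, all of this persists for an arbitrarily small perturbation of the objective that has a unique global minimizer.

The objective depends on the parameters, in particular on $\kappa$. We make no claim about (1.2) for a fixed objective with a unique minimizer.

### 1.4. Strategy and organization

*Step 1.* A convex-order estimate (Lemma 2.2) shows that the tails act as a linear delay line (Lemma 3.1).

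*Step 2.* The delay line and Laplace's principle realize (1.3) inside (1.1), up to a uniformly small error (Theorem 4.1).

*Step 3.* Equation (1.3) simulates any continuous map (Proposition A.1).

**Section 2** collects estimates for the linear equation. **Section 3** treats the tails, and **Section 4** constructs the objective. The main results are in **Section 5**, and **Section 6** concludes. **Appendix A** contains Step 3.

## 2. Useful estimates

We call $f\in C^\infty(\mathbb R)$ *admissible* if $0\le f\le 1+x^2$, if $f(x)=x^2$ for large $|x|$, and if $f$ has a finite nonempty zero set $\mathcal M$ on which $f''>0$. Such a function satisfies [11, Assumption 2.1]: it is Lipschitz with a linearly growing constant, $f\le c_u(1+x^2)$, and $f\ge c_\ell x^2$ for $|x|\ge M$. Here $c_u=c_\ell=1$.

We write $\mathscr P_4$ for the laws with a finite fourth moment. For fixed $\alpha$ and $\rho_0\in\mathscr P_4$, equation (1.1) has a unique solution, and $\mathfrak m_\alpha$ is locally $\mathbb W_2$-Lipschitz [11, Lemmas 2.5 and 2.8]. Hence $\mathfrak m_\alpha(\rho_t)$ is continuous in $t$. By Grönwall's inequality it is also $\mathbb W_2$-continuous in $\rho_0$, locally uniformly in $t$.

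Replacing $\overline X$ by $\overline X/\delta$ and $f$ by $f(\delta\,\cdot)$, we assume $\delta=1$ in Sections 2–4. For a locally bounded measurable *input* $c$, consider
$$dX_t=-\lambda(X_t-c(t))\,dt+\sigma(1+|X_t-c(t)|)\,dB_t. \tag{2.1}$$

**Lemma 2.1.**

(a) *Two solutions of (2.1) with the same input satisfy $\mathbb W_1(\rho_t,\rho_t')\le\mathbb W_1(\rho_s,\rho'_s)$ for $t\ge s$.*

(b) *Two solutions with inputs $c,c'$, driven by the same Brownian motion and equal at time $s$, satisfy $\mathbb E|X_t-X_t'|^2\le C_T\int_s^t|c-c'|^2$ for $0\le t-s\le T$.*

(c) *If $|c|\le R$ on $[t-\tau,t]$, then $\rho_t$ has a density with $\|\rho_t\|_{C^\gamma(\mathbb R)}\le C$. The constants $\gamma\in(0,1)$ and $C$ depend only on $\lambda,\sigma,R,\tau$.*

(d) *We have $|\mathfrak m_\alpha(\rho)|\le C_f\big(1+\int|x|\,d\rho\big)$, where $C_f$ depends only on $c_u,c_\ell,M$.*

*Proof.* For equal inputs, $D=X-X'$ solves $dD=-\lambda D\,dt+\sigma\vartheta_tD\,dB$ with $|\vartheta_t|\le1$. Thus $\mathbb E|D_t|$ does not increase, which gives (a). Part (b) follows from Itô's formula and Grönwall's inequality.

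In the variable $\operatorname{arsinh}x$, the diffusion coefficient of (2.1) is Lipschitz and bounded above and below, and the drift is bounded. The Fokker–Planck equation is then uniformly parabolic, in divergence form, with bounded measurable coefficients. For such equations the fundamental solution is bounded and Hölder continuous at positive times, with constants depending only on these bounds [14, 1]. This gives (c).

For (d), a variant of [3, Lemma 3.3], put $R=1+2\int|x|\,d\rho$. Then $\int e^{-\alpha f}d\rho\ge\frac12e^{-\alpha c_u(1+R^2)}$, while $f(x)\ge c_u(1+R^2)$ for $|x|\ge CR$. Hence $|\mathfrak m_\alpha(\rho)|\le CR+2\int|x|\,d\rho$. ∎

Mollification shows that densities in a bounded subset of $C^\gamma(\mathbb R)$ satisfy
$$\|\rho-\rho'\|_\infty\le C\,\mathbb W_1(\rho,\rho')^{\gamma/(2+\gamma)}. \tag{2.2}$$

We now pass to the frame of the mean. If $u'=\lambda(c-u)$ and $w=c-u$, then $Z=X-u$ solves
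$$dZ_t=-\lambda Z_t\,dt+\sigma(1+|Z_t-w(t)|)\,dB_t. \tag{2.3}$$
Set
$$\beta=1+\frac{2\lambda}{\sigma^2},\qquad A(z)=\frac{\sigma^2}2(1+|z|)^2,\qquad \mathcal L=A\,\partial_z^2-\lambda z\,\partial_z .$$
For $w=0$, equation (2.3) has the invariant probability density
$$p(z)\propto(1+|z|)^{-\beta-1}\exp\Big(-\frac{\beta-1}{1+|z|}\Big).$$
From now on $w$ is measurable and vanishes for large negative times, and $Z$ has law $p$ at those times. In particular $\mathbb EZ_t=0$. We write
$$p(\varphi)=\int\varphi\,p,\qquad \langle\varphi\rangle_t=\mathbb E\varphi(Z_t)-p(\varphi),\qquad [\varphi]=\int(1+|z|)^{1-\beta}\,|\varphi''|(dz).$$

**Lemma 2.2.** *Suppose $|w|\le\omega\le\frac12$ on $(-\infty,t)$. The following hold uniformly in $w$ and $t$.*

(a) *$\mathbb E|Z_t|^q\le C_q$ for $0\le q<\beta$.*

(b) *$|\langle\varphi\rangle_t|\le C\omega[\varphi]$ if $\varphi$ has compact support and $\varphi''$ is a finite measure.*

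(c) *$\langle\varphi\rangle_t\to0$ as $\omega\to0$, for each continuous $\varphi=O((1+|z|)^{\beta-1})$.*

*Proof.* Let $Z^0$ have law $p$. We claim that
$$\mathbb E\varphi((1-\omega)Z^0)\le\mathbb E\varphi(Z_t)\le\mathbb E\varphi((1+\omega)Z^0) \tag{2.4}$$
for every convex Lipschitz $\varphi$. This is a comparison of Hajek's type [9], and we recall the Euler-scheme proof of [15].

For a standard normal $\mathsf N$, the function $(x,y)\mapsto\mathbb E\varphi(x+y\mathsf N)$ is convex, and nondecreasing in $y\ge0$. Hence an Euler step with linear drift and convex nonnegative diffusion coefficient preserves the convexity of test functions. On convex test functions it is also monotone in that coefficient. Now
$$1-\omega+|z|\le1+|z-w|\le1+\omega+|z|.$$
The law of $rZ^0$ is invariant for the diffusion coefficient $\sigma(r+|z|)$. Being centered, it increases with $r$ in the convex order. Induction over the steps and passage to the limit give (2.4) for piecewise constant $w$. General $w$ follows by approximation, as in Lemma 2.1(b).

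Part (a) follows from (2.4) by monotone convergence. For (b), put $g(z)=\mathbb E(Z_t-z)_+-\mathbb E(Z^0-z)_+$. For $z\ge0$, (2.4) gives
$$|g(z)|\le\int_{1-\omega}^{1+\omega}\mathbb E\big[Z^0;\,rZ^0>z\big]\,dr\le C\omega(1+z)^{1-\beta}.$$
Both variables are centered, so for $z<0$ we may use $(z-\cdot)_+$ and obtain the same bound. Then (b) follows from $\langle\varphi\rangle_t=\int g\,\varphi''(dz)$. Finally, (c) follows from (b) by approximation, with (a) providing uniform integrability. ∎

## 3. On the tails of the law

The next lemma gives a test function, supported far from the origin, that returns a prescribed constant plus a prescribed weighted integral of the past of $w$.

**Lemma 3.1.** *Let $a\in C_c^\infty((0,\infty))$ be nonnegative and nonzero, and let $K>0$. For small $\mu>0$ there is $\psi_\mu\in C_c^\infty(\mathbb R)$ with $x\psi_\mu(x)\ge0$ and*
$$|\psi_\mu(x)|+(1+|x|)|\psi_\mu'(x)|\le C(1+|x|)^\beta\,\mathbf 1_{\{|x|\ge R_\mu\}},\qquad R_\mu=e^{c_0/\mu},\quad c_0>0, \tag{3.1}$$
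*which has the following property. Fix $W>0$ and suppose $|w|\le W\mu$ on $(-\infty,t_1)$. Then $I(t):=\mathbb E\psi_\mu(Z_t)-K$ is absolutely continuous, and*
$$I(t)=-\lambda\int_0^\infty a(\mu r)\,w(t-r)\,dr+o(1), \tag{3.2}$$
$$I'(t)=-\lambda\mu\int_0^\infty a'(\mu r)\,w(t-r)\,dr+o(\mu). \tag{3.3}$$
*These hold for all, respectively almost all, $t\le t_1$. The errors are uniform in $w$ and $t$ as $\mu\to0$.*

*Proof.* *Step 1. (A travelling test function.)* Define
$$s(z)=\int_0^z(1+|y|)^{\beta-1}\exp\Big(\frac{\beta-1}{1+|y|}\Big)dy,\qquad \ell(z)=\frac{\log(1+z^2)}{\sigma^2\beta}.$$
The function $s$ is odd and $C^2$, and $\mathcal Ls=0$. For any $g\in C_c^\infty([0,\infty))$ set $\varphi_g=g(\mu\ell)\,s$. Then
$$\mathcal L\varphi_g=\mu\varphi_{g'}+\mu g'(\mu\ell)\,r_1+\mu^2g''(\mu\ell)\,r_2, \tag{3.4}$$
where $r_1=2A\ell's'+s\mathcal L\ell-s$ and $r_2=A\ell'^2s$.

Write $r\in S^q$ if $r$ is continuous, smooth on each closed half-line, and $r^{(j)}=O((1+|z|)^{q-j})$ for every $j$. We have $s,r_2\in S^\beta$. Direct expansion gives $\mathcal L\ell+1\in S^{-1}$ and $2A\ell's'-2s\in S^{\beta-1}$. So the leading terms of $r_1$ cancel, and $r_1\in S^{\beta-1}$.

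The function $g(\mu\ell)$ is bounded in $S^0$ uniformly in $\mu\le1$, and is supported where $\log(1+|z|)\le C/\mu$. Consequently
$$[g(\mu\ell)r]\le C\ \text{ for }r\in S^{\beta-1},\qquad [g(\mu\ell)r]\le C/\mu\ \text{ for }r\in S^\beta. \tag{3.5}$$
By (3.4) and Lemma 2.2(b) with $\omega=W\mu$,
$$\langle\mathcal L\varphi_g\rangle_t=\mu\langle\varphi_{g'}\rangle_t+O(\mu^2).$$

*Step 2. (The source term.)* Since $p(\mathcal L\varphi_g)=0$, Itô's formula gives
$$\frac d{dt}\langle\varphi_g\rangle_t=\langle\mathcal L\varphi_g\rangle_t+\mathbb E\big[(A(Z_t-w)-A(Z_t))\,\varphi_g''(Z_t)\big].$$
We have
$$A(z-w)-A(z)=-wA'(z)+O\big(w^2+|w|\mathbf 1_{\{|z|\le|w|\}}\big),$$
$$\varphi_g''=g(\mu\ell)s''+O\big(\mu(1+|z|)^{\beta-2}\big).$$
Moreover $s''=\lambda zs'/A$ is $O(|z|)$ at the origin. Thus $A's''$ is continuous, nonnegative and $O((1+|z|)^{\beta-1})$. Put $b=p(A's'')\in(0,\infty)$. By Lemma 2.2(a),(c) and $|g(\mu\ell)-g(0)|\le C\mu\ell$, the expectation above equals $-b\,g(0)w+o(\mu)$. Hence
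$$\frac d{dt}\langle\varphi_g\rangle_t=\mu\langle\varphi_{g'}\rangle_t-b\,g(0)\,w(t)+o(\mu). \tag{3.6}$$
This is uniform over the translates $g(\tau+\cdot)$, $\tau\ge0$.

Fix $t$, and at time $t'\le t$ use the translate with $\tau=\mu(t-t')$. Its explicit time derivative cancels the first term on the right of (3.6). The translate vanishes once $t-t'\ge C/\mu$. Integrating in $t'$ therefore gives
$$\langle\varphi_g\rangle_t=-b\int_0^\infty g(\mu r)\,w(t-r)\,dr+o(1). \tag{3.7}$$

*Step 3. (Adding the constant.)* The function $\varphi_a$ is odd, has the sign of $z$, and is supported in $\{|z|\ge R_\mu\}$ for a suitable $c_0$. Its even counterpart $\widetilde\varphi=|\varphi_a|$ is therefore smooth, with $\mathcal L\widetilde\varphi=\operatorname{sign}(z)\mathcal L\varphi_a$.

By (3.4) and (3.5), $[\widetilde\varphi]=O(1/\mu)$ and $[\mathcal L\widetilde\varphi]=O(1)$. As in Step 2, it follows that $\langle\widetilde\varphi\rangle_t=O(1)$ and $\frac d{dt}\langle\widetilde\varphi\rangle_t=O(\mu)$. Since $|s|p$ is comparable to $1/|z|$ at infinity, we also have $1/p(\widetilde\varphi)=O(\mu)$. Set
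$$\psi_\mu=\frac\lambda b\,\varphi_a+\frac K{p(\widetilde\varphi)}\,\widetilde\varphi .$$
For small $\mu$ this function has the required sign and satisfies (3.1), and $p(\psi_\mu)=K$. Its second term contributes $O(\mu)$ to $I$ and $O(\mu^2)$ to $I'$. Now (3.2) is (3.7) with $g=a$. Formula (3.3) follows from (3.6) with $g=a$, where $a(0)=0$, and (3.7) with $g=a'$. ∎

## 4. Laplace's principle and the delay equation

**Assumption 4.0.**

1. The function $h:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz, with $h(0)=0$.
2. The kernel $k\in C_c^\infty((0,\infty))$ is nonzero, $\int_0^\infty k=0$, and $a(\tau):=\int_\tau^\infty k\ge0$ for all $\tau$.
3. The histories $Y^\xi:(-\infty,0]\to[0,1]$, $\xi\in[0,1]^n$, depend continuously on $\xi$ in $C^1$. They vanish outside a fixed compact subset of $(-\infty,0)$, and $(k*Y^\xi)(0)=0$.

We put $N=1+4(1+\kappa)/(1-\kappa)$.

**Theorem 4.1.** *Let Assumption 4.0 hold and let $\varepsilon\in(0,\frac14)$. For every sufficiently large $\Lambda$ there exist an admissible $f$, constants $\mu\in(0,1)$ and $r,\alpha_0>0$, and a $\mathbb W_2$-continuous family of compactly supported laws $\rho^\xi$ with the following property. If $\alpha\ge\alpha_0$, $\rho_0\in\mathscr P_4$ and $\mathbb W_1(\rho_0,\rho^\xi)<r$, there is a continuous $Y:\mathbb R\to[-2,2]$ such that:*

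(i) *$|Y-Y^\xi|\le\varepsilon$ on $(-\infty,0]$, and $|Y-h(k*Y)|\le\varepsilon$ on $[0,\infty)$.*

(ii) *For $t\ge1$, both $\mathfrak m_\alpha(\rho_t)$ and $\kappa^{-1}\mathbb E\overline X_t$ lie within $\varepsilon\Lambda$ of $\Lambda(N+Y(\mu t))$, and $\operatorname{dist}(\mathfrak m_\alpha(\rho_t),\mathcal M)\ge\Lambda$.*

(iii) *For $\rho_0=\rho^\xi$, the function $Y$ depends continuously on $\xi$, locally uniformly in time.*

*Proof.* Put $L=\kappa\Lambda$. We shall fix first $L$ large, then a constant $W$, then $\mu$ small. In Steps 1–3, the constants $C$ are independent of these three.

*Step 1. (A smooth weight.)* Let $Q=2\|k\|_1+2$. Choose a smooth diffeomorphism $\widetilde h$ of $\mathbb R$ with $0<\widetilde h'\le C$ and $|\widetilde h-h|\le\varepsilon/2$ on $[-Q,Q]$. Let $G=\widetilde h^{-1}$ and $K_0=1+\max_{[-2,2]}|G|$. Choose $\chi\in C_c^\infty((N-4,N+4))$, $\chi\ge0$, such that
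$$(1-\kappa)(N+y)\,\chi(N+y)=K_0+G(y)\qquad\text{for }|y|\le2.$$
With $\psi_\mu$ from Lemma 3.1 for $K=LK_0$, define
$$\nu(x)=\chi(x/L)+\frac{\psi_\mu(x)}{\kappa x}\ \ge0,\qquad c_\nu(\pi)=\kappa\,\frac{\int x\,\nu\,d\pi}{\int\nu\,d\pi}.$$

For $u=L(N+y)$ with $|y|\le2$, set
$$\Phi_u(z)=\big(\kappa(u+z)-u\big)\,\chi\Big(\frac{u+z}L\Big),\qquad G_L(y)=-K_0-\frac{p(\Phi_u)}L .$$
By dominated convergence, $G_L\to G$ in $C^1([-2,2])$ as $L\to\infty$. So $G_L'\ge g_0>0$ for large $L$. Also $|\Phi_u''|\le C/L$, and $\Phi_u$ is supported in $\{|z|\le CL\}$. Since $\beta>1$,
$$[\Phi_u]\le\theta_L:=\frac CL\int_0^{CL}(1+z)^{1-\beta}dz\longrightarrow0\qquad(L\to\infty). \tag{4.1}$$

*Step 2. (A reference process.)* For $t<0$, set $w(t)=\frac{L\mu}\lambda(Y^\xi)'(\mu t)$, and let $Z$ solve (2.3). We require $W\ge\frac L\lambda\sup_\xi\|(Y^\xi)'\|_\infty$.

Integrating by parts in (3.2) gives $I(0)=L(k*Y^\xi)(0)+o(1)=o(1)$. Define $y_0=G_L^{-1}(I(0)/L)$. Since $|G^{-1}(0)|\le\varepsilon/2$, we have $|y_0|\le\varepsilon$ for large $L$ and small $\mu$. Put $Y=Y^\xi+y_0$ on $(-\infty,0]$, and
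$$u(t)=L\big(N+Y(\mu t)\big). \tag{4.2}$$
Then $u'=\lambda w$, and $X=u+Z$ solves (2.1) with input $u+w$ for $t<0$.

Given a continuous input $c$ on $[0,\infty)$, continue $X$ by (2.1), $u$ by $u'=\lambda(c-u)$, $w$ by $w=c-u$, and $Y$ by (4.2). Let $\pi_t$ be the law of $X_t$.

*Step 3. (The closed loop.)* We claim that $L,W,\mu$ can be chosen so that the following holds for every $t_1\ge0$. Suppose
$$|w(t)|\le W\mu\quad\text{and}\quad|Y(\mu t)|\le2\qquad\text{for }0\le t<t_1, \tag{4.3}$$
$$|c(t)-c_\nu(\pi_t)|\le\mu^2\qquad\text{for }0\le t\le t_1. \tag{4.4}$$
Then, for $0\le t\le t_1$,
$$|w(t)|\le W\mu/2,\qquad |Y-h(k*Y)|(\mu t)\le\varepsilon. \tag{4.5}$$

By (3.1) and Lemma 2.2(a) with $q=\beta-\frac12$, both $\mathbb E[\psi_\mu(X_t)/X_t]$ and $\mathbb E[\psi_\mu(u+Z_t)-\psi_\mu(Z_t)]$ are $O(R_\mu^{-1/2})$ for fixed $L$. In particular they are $o(\mu^2)$. Thus $B(t):=\int\nu\,d\pi_t$ equals $\chi(N+Y(\mu t))+O(1/L)$, and lies in a fixed interval $[B_-,B_+]\subset(0,\infty)$.

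Next,
$$B\,\big(c_\nu(\pi_t)-u\big)=\mathbb E[(\kappa X_t-u)\nu(X_t)]=p(\Phi_u)+\langle\Phi_u\rangle_t+LK_0+I(t)+o(\mu^2).$$
Put $\Delta(t)=I(t)-LG_L(Y(\mu t))$, so that $\Delta(0)=0$. By (4.4), (4.1) and Lemma 2.2(b),
$$Bw=\Delta+E,\qquad |E|\le E_*:=C\theta_LW\mu+C\mu^2. \tag{4.6}$$
Since $\lambda w=u'$, integration by parts in (3.2) and (3.3) gives
$$I(t)=L(k*Y)(\mu t)+o(1),\qquad I'(t)=L\mu\,(k'*Y)(\mu t)+o(\mu). \tag{4.7}$$
Hence $|I'|\le C_1L\mu$ for small $\mu$, where $C_1=2\|k'\|_1+1$ does not depend on $W$. Now
$$\Delta'=I'-\frac{\lambda\,G_L'(Y)}B\,(\Delta+E).$$
So $|\Delta|$ decreases whenever it exceeds $E_*+C_1L\mu B_+/(\lambda g_0)$, and therefore never exceeds this value. By (4.6),
$$|w|\le C_2(\theta_LW+L)\mu .$$
Take $L$ so large that $C_2\theta_L\le\frac14$, and take $W\ge4C_2L$. This gives the first half of (4.5).

We also have $\Delta=O(\mu)$ for fixed $L$ and $W$. Then (4.7) yields
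$$|G(Y)-k*Y|\le\|G-G_L\|_\infty+o(1).$$
Apply the Lipschitz function $\widetilde h$, and use $|k*Y|\le Q$. This gives the second half of (4.5) for large $L$ and small $\mu$.

We now fix $L,W,\mu$, with $\mu$ so small that also $(1+\lambda)W\mu\le\varepsilon L/2$ and $R_\mu\ge\Lambda(N+4)$.

*Step 4. (Laplace's principle.)* Under (4.3), the input of the reference process is bounded by $R_0=L(N+3)$. By Lemma 2.1(c), the densities $\pi_t$, $t\le t_1$, lie in a fixed bounded subset $\mathcal H$ of $C^\gamma(\mathbb R)$.

Since $B\ge B_-$, there is $\eta>0$ such that changing the two integrals in $c_\nu(\pi_t)$ by at most $\eta$ changes $c_\nu(\pi_t)$ by at most $\mu^2$. A fine Riemann sum gives points $\zeta_j\in\operatorname{supp}\nu$ and weights $\nu_j>0$ with
$$\Big|\sum_j\nu_j\,\zeta_j^i\,\pi(\zeta_j)-\int x^i\nu(x)\pi(x)\,dx\Big|\le\frac\eta4\qquad(i=0,1,\ \pi\in\mathcal H).$$

Choose $f$ with zero set $\{\zeta_j\}$ and $f''(\zeta_j)=\nu_j^{-2}$, in such a way that it is admissible in the original variable $\delta x$. Put $\nu_\alpha=\sqrt{\alpha/2\pi}\,e^{-\alpha f}$. By Laplace's method, $\nu_\alpha\,dx$ converges weakly to the atomic measure with masses $\nu_j$ at $\zeta_j$, together with its first absolute moment.

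The family $\mathcal H$ is bounded and equicontinuous. So there are $\alpha_0\ge1$ and $C_3$ such that, for $\alpha\ge\alpha_0$,
$$\Big|\int x^i(\nu_\alpha-\nu)\,\pi\,dx\Big|\le\frac\eta2\quad(i=0,1,\ \pi\in\mathcal H),\qquad\int(1+|x|)\nu_\alpha\,dx\le C_3. \tag{4.8}$$
With $\eta'=\eta/(4C_3)$, every probability density $\rho$ therefore satisfies
$$\|\rho-\pi_t\|_\infty\le\eta'\quad\Longrightarrow\quad|\kappa\,\mathfrak m_\alpha(\rho)-c_\nu(\pi_t)|\le\mu^2. \tag{4.9}$$

*Step 5. (The initial laws.)* It is convenient to start (1.1) at a time $-t_0$, with $t_0\in(0,1)$ small. Suppose its initial law is within $\mathbb W_1$-distance $2r\le1$ of $\pi_{-t_0}$. Write $\rho_t$ for the solution and $c(t)=\kappa\,\mathfrak m_\alpha(\rho_t)$. We use this $c$ on $[0,\infty)$ in Step 2.

Comparison with the input $0$, using Lemma 2.1(a),(b),(d), gives
$$\sup_{[-t_0,0]}|c|\le C\Big(1+\sqrt{t_0}\sup_{[-t_0,0]}|c|\Big).$$
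For small $t_0$ it follows that $|c|\le R_1$ on $[-t_0,0]$, where $R_1\ge R_0$ is independent of $\alpha,\xi,t_0,r$.

Let $\widetilde\pi_t$ equal $\pi_t$ for $t\le-t_0$ and solve (2.1) with the actual input $c$ afterwards. Lemma 2.1(a),(b) gives, for $t\ge0$,
$$\mathbb W_1(\widetilde\pi_t,\pi_t)\le CR_1\sqrt{t_0},\qquad\mathbb W_1(\rho_t,\widetilde\pi_t)\le2r. \tag{4.10}$$

Assume (4.3) and let $0\le t\le t_1$. The inputs of $\widetilde\pi$ and $\pi$ are bounded by $R_1$ on the whole past, so their Hölder bounds are independent of $t_0$. By (2.2), we can fix $t_0$ so that $\|\widetilde\pi_t-\pi_t\|_\infty\le\eta'/2$. Next, $\rho_t$ has a Hölder bound depending only on $R_1$ and $t_0$. So we can fix $r$ with $\|\rho_t-\widetilde\pi_t\|_\infty\le\eta'/2$. We also arrange that the two bounds in (4.10) have sum at most $\varepsilon L/2$.

By (4.9), condition (4.3) now implies (4.4), and hence (4.5). The inequalities (4.5) strictly improve (4.3), because $0\le h\le1$. Starting from $t_1=0$ and using the continuity of $w$ and $Y$ on $[0,\infty)$, we obtain (4.5) for all $t\ge0$. This proves (i).

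Let $\rho^\xi$ be the image of $\pi_{-t_0}$ under projection onto a large compact interval. By Lemma 2.2(a), one interval gives $\mathbb W_1(\rho^\xi,\pi_{-t_0})<r$ for all $\xi$. The history $w$ depends continuously on $\xi$, hence so do $Z$, $y_0$ and $\rho^\xi$. Continuous dependence for (1.1) then gives (iii).

Finally, $|c-u|\le W\mu$ and $|\mathbb E\overline X_t-u|\le\varepsilon L/2$. Shifting time by $t_0$ changes $u$ by at most $\lambda W\mu$. This gives the first part of (ii). The consensus point thus stays in $[\Lambda(N-3),\Lambda(N+3)]$, whereas
$$\mathcal M\subset[0,\kappa\Lambda(N+4)]\cup\{|x|\ge R_\mu\}.$$
By the choice of $N$ and $\mu$, these two sets are at distance at least $\Lambda$. ∎

## 5. Universality and its consequences

### 5.1. Multiple minimizers

**Theorem 5.1.** *Let $\lambda,\sigma,\delta>0$, $\kappa\in(0,1)$ and $\varepsilon\in(0,\frac14)$, and let $F:[0,1]^n\to[0,1]^n$ be continuous. For every sufficiently large $\Lambda$ there exist an admissible $f$, constants $\alpha_0,r,T_*,\tau_1,\dots,\tau_n>0$, and a $\mathbb W_2$-continuous family $(\rho^\xi)_{\xi\in[0,1]^n}$ of compactly supported laws, with the following property.*

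*Let $\alpha\ge\alpha_0$, and let $\rho_0\in\mathscr P_4$ satisfy $\mathbb W_1(\rho_0,\rho^\xi)<r$. Then there are times $t_j$, $j\ge1$, with $|t_{j+1}-t_j-T_*|\le\varepsilon T_*$, and points $x^0=\xi,x^1,x^2,\ldots\in[0,1]^n$, such that*
$$|x^{j}-F(x^{j-1})|_\infty\le\varepsilon,\qquad\Big|\frac{\mathfrak m_\alpha(\rho_{t_j+\tau_i})}\Lambda-N-x^j_i\Big|\le\varepsilon\qquad(j\ge1,\ 1\le i\le n). \tag{5.1}$$
*The consensus point is bounded, and*
$$\limsup_{t\to\infty}\mathfrak m_\alpha(\rho_t)-\liminf_{t\to\infty}\mathfrak m_\alpha(\rho_t)\ge\frac\Lambda2,\qquad\inf_{t\ge1}\operatorname{dist}(\mathfrak m_\alpha(\rho_t),\mathcal M)\ge\Lambda. \tag{5.2}$$
*Both (5.1) and the first inequality in (5.2) also hold for $\kappa^{-1}\mathbb E\overline X_t$. For $\rho_0=\rho^\xi$, each $x^j$ depends continuously on $\xi$.*

*Proof.* Take $h,k,Y^\xi,\varepsilon_1,T$ and $s_i$ from Proposition A.1, and apply Theorem 4.1 with tolerance $\varepsilon_1\le\varepsilon/2$. Set $t_j=\theta_j/\mu$, $\tau_i=s_i/\mu$ and $T_*=2T/\mu$. The two approximations add up to an error of at most $2\varepsilon_1$. This gives (5.1), and an oscillation of at least $(1-4\varepsilon_1)\Lambda\ge\Lambda/2$. The remaining assertions are those of Theorem 4.1(ii),(iii). ∎

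**Remark 5.2.** For admissible $f$ and $\alpha\ge1$, the constant $b_2$ of [11, Lemma 2.3] can be taken at most $4$. So the choice $\delta=1$, $\lambda>\max\{16\sigma^2,4\}$, $\kappa<1/10$ meets every condition of [11, Remark 3.6] except the one involving $L_{\mathfrak m}$. Theorem 5.1 shows that this last condition cannot be dropped, nor replaced by any smallness condition depending only on $\lambda,\sigma,\delta,c_u,c_\ell$.

The example also works in $\mathbb R^d$, with objective $f(x_1)+x_2^2+\dots+x_d^2$ and product initial laws. The noise in [11] is diagonal, so the coordinates stay independent and the first one solves (1.1).

**Corollary 5.3.** *Let $\varepsilon\in(0,\frac14)$ and let $\Lambda$ be sufficiently large. There are an admissible $f$, a number $\alpha_0$ and a family $(\rho^\xi)_{\xi\in[0,1]}$ with the following property. For every $\alpha\ge\alpha_0$ and every sequence $y_1,y_2,\ldots\in[0,1]$, the solution starting from some $\rho^\xi$ satisfies*
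$$\big|\Lambda^{-1}\mathfrak m_\alpha(\rho_{t_j+\tau_1})-N-y_j\big|\le\varepsilon\qquad\text{for all }j\ge1,$$
*at the almost equally spaced times of Theorem 5.1.*

*Proof.* We use the standard covering argument for horseshoes; compare [12]. Take an integer $P\ge4/\varepsilon$. Let $F$ be linear on each $J_i=[i/P,(i+1)/P]$, with values $0$ and $1$ alternately at the points $i/P$. Apply Theorem 5.1 with $n=1$ and tolerance $1/(2P)$.

For $j\ge1$ choose $i_j\in\{1,\dots,P-2\}$ such that all of $J_{i_j}$ is within $2/P$ of $y_j$. Put $i_0=1$ and $E_0=J_1$. Suppose $\xi\mapsto x^j$ maps a compact interval $E_j$ onto $J_{i_j}$. By (5.1), $x^{j+1}$ takes on $E_j$ a value at most $1/(2P)$ and a value at least $1-1/(2P)$. By continuity, it maps some compact subinterval $E_{j+1}$ onto $J_{i_{j+1}}$. Any $\xi\in\bigcap_jE_j$ has the required property. ∎

### 5.2. Single minimizer

**Corollary 5.4.** *In the situation of Theorem 5.1, let $\alpha_1>\alpha_0$. There are admissible objectives with a unique global minimizer, arbitrarily close to $f$ in $C^\infty$, for which the conclusions of Theorem 5.1 hold for all $\alpha\in[\alpha_0,\alpha_1]$.*

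*Proof.* Let $g\ge0$ be smooth, supported in a small neighborhood of $\mathcal M$, zero near one point of $\mathcal M$, and positive at the others. For small $\vartheta>0$, the function $f+\vartheta g$ is admissible, has one zero, and has the same constants $c_u,c_\ell,M$ as $f$. As $\vartheta\to0$, we have $e^{-\alpha\vartheta g}\to1$ uniformly for $\alpha\le\alpha_1$.

So (4.8) holds for $f+\vartheta g$ with $3\eta/4$ in place of $\eta/2$, and with the same $C_3$. This still implies (4.9). Step 5 uses only (4.9), the constant $C_f$ and the inclusion $\mathcal M\subset\operatorname{supp}\nu$, so it is unchanged. ∎

Thus, even with a unique minimizer, the value of $\alpha$ needed for convergence cannot be bounded in terms of the parameters and the constants in [11, Assumption 2.1].

## 6. Conclusion

### 6.1. Summary of main findings

For every choice of $\lambda,\sigma,\delta>0$ and $\kappa\in(0,1)$, the one-dimensional mean-field rescaled CBO can approximately reproduce any continuous discrete dynamical system on a cube. It does so for a suitable objective, on an open set of initial laws, and for all large $\alpha$. Hence no choice of parameters guarantees the existence of the inner limit in (1.2) throughout the class of objectives considered in [11].

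### 6.2. Future research directions

- Our objectives have many minimizers, spread over a very large interval. How does the possible complexity of the dynamics depend on their number and diameter?
- The construction uses $\kappa<1$. Does universality hold for $\kappa=1$?
- The memory is stored in remote tails. How many particles are needed to retain it?

## Appendix A. Programming the delay equation

**Proposition A.1.** *Let $F:[0,1]^n\to[0,1]^n$ be continuous and $\varepsilon\in(0,\frac14)$. There are $h,k,(Y^\xi)$ satisfying Assumption 4.0, and constants $\varepsilon_1\in(0,\varepsilon/2]$, $T\ge1$ and $s_1,\dots,s_n>0$, with the following property.*

*Let $Y:\mathbb R\to[-2,2]$ be continuous and satisfy Theorem 4.1(i) with tolerance $\varepsilon_1$. Then there are times $\theta_j\ge T$ with $|\theta_{j+1}-\theta_j-2T|\le2\varepsilon T$, and points $x^0=\xi$, $x^j\in[0,1]^n$, such that*
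$$|x^j-F(x^{j-1})|_\infty\le\varepsilon,\qquad|Y(\theta_j+s_i)-x^j_i|\le\varepsilon_1\qquad(j\ge1).$$
*Moreover, $\limsup_{\tau\to\infty}Y\ge1-\varepsilon_1$ and $\liminf_{\tau\to\infty}Y\le\varepsilon_1$. Each $x^j$ depends continuously on $(\xi,Y)$, for locally uniform convergence of $Y$.*

*Proof.* *Step 1. (A network.)* Let $\operatorname{cl}(x)=\min\{1,\max\{0,x\}\}$. By Cybenko's theorem [6], linear combinations of the functions $\operatorname{cl}(v+V\cdot x)$ are dense in $C([0,1]^n)$. Hence there are disjoint finite sets $D_0=\{1,\dots,n\}$ and $D_1$, and maps $\mathcal N_e:[0,1]^{D_e}\to[0,1]^{D_{1-e}}$ of the form
$$\mathcal N_e(x)_i=\operatorname{cl}\Big(v_i+\sum_{j\in D_e}V_{ij}x_j\Big),\qquad e=0,1,$$
with $|\mathcal N_1\circ\mathcal N_0-F|_\infty\le\varepsilon/2$. Set
$$M_0=1+\max_i\Big(|v_i|+\sum_j|V_{ij}|\Big),\qquad\varsigma=\frac\varepsilon{100M_0^2},\qquad H=\frac1\varsigma,\qquad h(x)=\operatorname{cl}(x-H).$$

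*Step 2. (Frames and the kernel.)* Add ten new *clock* indices to each set $D_e$ of *data* indices, obtaining disjoint sets $P_0$ and $P_1$. Number all indices by distinct positive integers, and put $s_j=20\cdot5^j$.

A *frame of type $e$ at time $\theta$* is a function $\sum_{j\in P_e}q_j(\cdot-\theta-s_j)$, with continuous $q_j:\mathbb R\to[0,1]$ such that:

- for a clock, $q_j(y)=1$ if $|y|\le\frac12-\varsigma$, and $q_j(y)=0$ if $|y|\ge\frac12+\varsigma$;
- for a data index, $|q_j(y)-q_j(0)|\le\varsigma$ if $|y|\le\frac12-3\varsigma$, and $q_j(y)=0$ if $|y|\ge\frac12+3\varsigma$.

The *content* of the frame is $(q_j(0))_{j\in D_e}$. For data indices, $|\int q_j-q_j(0)|\le13\varsigma$.

For $j\in P_e$ and $i\in P_{1-e}$, define
$$K_{ij}=\begin{cases}\frac H5\big(2\cdot\mathbf 1_{[-3/4,3/4]}-\mathbf 1_{[-4,4]}\big),& i\text{ clock},\ j\text{ clock},\\[2pt] \frac{H+v_i}{10}\cdot\frac1{2\varsigma}\mathbf 1_{[-\varsigma,\varsigma]},& i\text{ data},\ j\text{ clock},\\[2pt] V_{ij}\mathbf 1_{[-4,4]},& i\text{ data},\ j\text{ data},\\[2pt] 0,& i\text{ clock},\ j\text{ data}.\end{cases}$$
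Let $K^0=\sum K_{ij}(\cdot-s_i+s_j)$, summed over both types. Put $S=2\max_j s_j$, $M_1=\|K^0\|_1$ and $S'=M_1S$, and define
$$K=K^0-\Big(M_1+\int K^0\Big)\mathbf 1_{[-S-1,-S]}+\frac1S\,\mathbf 1_{[S,S+S']}.$$
Since $K^0$ is supported in $[-S/2,S/2]$, we have $\int K=0$ and $\int_y^\infty K\ge0$ for every $y$.

*Step 3. (One frame produces the next.)* Let $q$ be a frame of type $e$ at time $0$ with content $x$. Let $\mathsf n$ be a function with $|\mathsf n|\le\varsigma/2$, and suppose $h(K*q+\mathsf n)$ is continuous. In this step convolutions are taken over $\mathbb R$. We claim that $h(K*q+\mathsf n)$ is a frame of type $1-e$, at a time $\bar y$ with $|\bar y|\le\varsigma$, whose content $x'$ satisfies
$$|x'-\mathcal N_e(x)|_\infty\le14M_0\varsigma. \tag{A.1}$$

The piece $K_{ij}$ acting on the pulse $q_l$ contributes only within distance $5$ of $s_l+s_i-s_j$, and its contribution is at most $H/4$. If $j=l$, this position is the slot $s_i$, with $i\in P_{1-e}$.

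If $j\ne l$, uniqueness of base-$5$ expansions shows that the position is not a slot, and that it determines $j$ and the unordered pair $\{i,l\}$. Distinct positions are at least $100$ apart. These stray contributions therefore total at most $H/2$ at any time. The two extra terms of $K$ contribute nothing within distance $5$ of a slot, and at most $1$ elsewhere. Hence the output vanishes outside the windows $[s_i-5,s_i+5]$, $i\in P_{1-e}$. Inside such a window the input is
$$J_i(y)=\sum_{j\in P_e}(K_{ij}*q_j)(y),$$
where $y$ is measured from $s_i$.

*Clocks.* Let $y_j$ be the median of the clock pulse $q_j$, so that $|y_j|\le\varsigma$. Let $\bar y$ be the average of the ten medians. For $0\le y\le3$,
$$(K_{ij}*q_j)(y)=\frac H5\Big(2\int_{y-3/4}^\infty q_j-\int q_j\Big).$$
This is nonincreasing in $y$, and equals $\frac{2H}5(y_j-y+\frac34)$ for $y\in[0.3,1.2]$. For $y\ge3$ the convolution is nonpositive. Negative $y$ are treated symmetrically. Summing over $j$ gives
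$$J_i(y)=H+4H\Big(\frac12-|y-\bar y|\Big)\qquad\text{for }0.3\le|y|\le1.2 .$$
Together with the monotonicity and $H\varsigma=1$, this gives $J_i\ge H+4$ for $|y-\bar y|\le\frac12-\varsigma$, and $J_i\le H-4$ for $|y-\bar y|\ge\frac12+\varsigma$. So every new clock pulse has the required shape around $\bar y$.

*Data.* For $|y|\le\frac12-2\varsigma$ we have
$$J_i(y)=H+v_i+\sum_{j\in D_e}V_{ij}\int q_j .$$
For $|y|\ge\frac12+2\varsigma$ we have $J_i(y)\le2M_0<H-1$. Since $|\bar y|\le\varsigma$, the new data pulse has the required shape around $\bar y$. Its central value differs from $\mathcal N_e(x)_i$ by at most $13M_0\varsigma+\varsigma/2$. This proves the claim.

*Step 4. (Iteration.)* Put $T=20(S+S'+1)$. Let $k$ be a mollification of $K(\cdot-T)$ by a nonnegative kernel, supported in $[0.9T,1.1T]$, with $\|k-K(\cdot-T)\|_1\le\varsigma/8$. It satisfies Assumption 4.0(2).

Let $Y^\xi$ be a smooth frame of type $0$ at time $-T/2$ with content $\xi$, whose data pulses are $\xi_j$ times a fixed clock pulse. These histories satisfy Assumption 4.0(3). Choose $\varepsilon_1=\min\{\varepsilon/2,\ \varsigma/(4\|K\|_1)\}$.

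Given $Y$, set $q=Y^\xi$ on $(-\infty,0]$ and $q=h(k*Y)$ on $(0,\infty)$. Then $|Y-q|\le\varepsilon_1$, and on $(0,\infty)$
$$q=h\big(K(\cdot-T)*q+\mathsf n\big),\qquad|\mathsf n|\le\varsigma/2 .$$
All delays lie in $[0.9T,1.1T]$, and a frame lasts less than $T/20$. By Step 3 and induction over time intervals of length $0.9T$, the function $q$ is a succession of frames of alternating types. Consecutive frames are between $T-\varsigma$ and $T+\varsigma$ apart, and $q$ vanishes between them. In this induction, at most one earlier frame contributes to the input at any given time.

Let $\theta_j$ and $x^j$ be the time and content of frame number $2j$, the history being frame number $0$. Each $\mathcal N_e$ is $M_0$-Lipschitz. Applying (A.1) twice gives
$$|x^j-F(x^{j-1})|_\infty\le\frac\varepsilon2+28M_0^2\varsigma\le\varepsilon .$$
The assertions on $Y$ follow from $|Y-q|\le\varepsilon_1$, since $q$ equals $1$ on the clock plateaus and $0$ between frames. Finally, $q$ depends continuously on $(\xi,Y)$, and the median of a clock pulse depends continuously on that pulse. By induction, the frame times and contents depend continuously on $(\xi,Y)$. ∎
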